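# Horizon limits of inexact restoration for weakly nonlinear unstable optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact restoration (IR) method, with the control frozen in its feasibility phase, is known to converge locally for Runge–Kutta discretizations of optimal control problems. The dependence of this result on the horizon $T$ is studied here. The problems are linear-quadratic, apart from a small term $\varepsilon g(x)$ in the dynamics, where $g$ has bounded derivatives and $g(x)-g'(x)x$ is bounded. The scheme has positive weights and a small step. Let $\alpha>0$ be the open-loop growth rate and $\gamma$ the closed-loop decay rate of the linear part. The following statements are proved up to arbitrarily small losses in the rates. For every positive restoration tolerance, the worst-case radius of convergence at a fixed step is $e^{-2\alpha T}$. For exact phases there is a threshold at $\alpha=2\gamma$. Below it, IR converges from arbitrary states and controls, given a bounded costate guess, and takes $\alpha T/\ln(1/\varepsilon)$ iterations in the worst case. Above it, convergence is r-quadratic within distance $e^{-(4\alpha-2\gamma)T/3}$, but exponentially many iterations can be needed from farther away. The lower bounds come from one explicit planar family, and those on iteration counts also hold when the phases are computed inexactly by Newton steps. If the linear part has no imaginary eigenvalues, moving the initial condition to the optimality phase gives local quadratic convergence independent of $T$.

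**Key words.** optimal control, inexact restoration, Runge–Kutta discretization, long horizon, radius of convergence, iteration lower bound

**AMS subject classifications.** 49M15, 49M25, 65K10, 65L06

## 1. Introduction

An inexact restoration (IR) method [14] alternates between a feasibility phase, which reduces the constraint violation by a factor $\theta<1$, and an optimality phase, which reduces the Lagrangian on a tangent plane. In optimal control the first phase has a natural form: one keeps the control and corrects the states. Kaya [12] applied this idea to general Runge–Kutta discretizations, extending his work with Martínez on the Euler scheme [13]. He proved that such a correction is automatically bounded by $K_1$ times the constraint violation, and he deduced local convergence from the theory of Birgin and Martínez [6]. His constant $K_1$ is exponential in the horizon $T$ [12, Remark 1]. This raises three questions:

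(i) How large is the neighborhood in which the convergence theorem holds?

(ii) How many iterations are needed when the phases are exact, or are computed by Newton steps as in [12, section 5]?

(iii) Can the dependence on $T$ be removed while the control stays frozen?

Later work on IR treats box constraints [3], adaptive meshes [4], and sharper local estimates for a fixed problem [11]. To our knowledge, none of it addresses the horizon. For methods that update states and controls together, mesh independence of Newton's method is classical [7], and exponential decay of sensitivity provides estimates that are uniform in the horizon [15, 16].

Open-loop simulation of an unstable system is a well-known source of ill-conditioning [2]. Single and multiple shooting are compared through local contraction rates in [1, 5] and experimentally in [8]. Lyapunov exponents are linked to the conditioning of trajectory equations in [9]. We know of no earlier lower bound in terms of $T$ on the number of IR iterations. Conditioning alone does not determine this number: a problem with linear dynamics and quadratic cost is solved in one exact iteration, however large $K_1$ is.

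We answer the three questions for the weakly nonlinear problems of section 2. Let $\alpha>0$ and $\gamma>0$ be the open-loop growth rate and the closed-loop decay rate, and let $\varepsilon$ be the size of the nonlinearity. The table lists worst cases for small $\varepsilon$, small step, and large $T$, up to arbitrarily small losses in the rates.

| Method | $\alpha<2\gamma$ | $\alpha>2\gamma$ |
|---|---|---|
| Any IR sequence with $\theta>0$, fixed step (Theorems 1, 4) | radius $e^{-2\alpha T}$ | radius $e^{-2\alpha T}$ |
| Exact phases (Theorems 2, 5, 6) | $\alpha T/\ln(1/\varepsilon)$ iterations | r-quadratic within $e^{-(4\alpha-2\gamma)T/3}$; exponentially many iterations, at least, from outside |

The first row settles question (i). The second row, which addresses question (ii), is our main result. Its lower bounds also cover the Newton-based algorithm of [12], whatever its inexactness parameters. The two rows together show that, for $\alpha<2\gamma$, an arbitrarily small fixed $\theta>0$ permits divergence from points at which the exact method converges.

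Question (iii) is tied to a particular feature of [12], the inexact initial condition. Theorem 3 shows that leaving the initial condition violated in the feasibility phase, and imposing it in the optimality phase, removes the dependence on $T$ when the linear part is hyperbolic.

Section 2 states the problem and section 3 its discretization. Section 4 contains the convergence results, and section 5 the example and the lower bounds. A linear estimate is proved in Appendix A.

## 2. Optimal control problem

We study

$$
\text{(P)}\quad\begin{cases}\text{minimize} & \tfrac12x(T)^\top Px(T)+\tfrac12\displaystyle\int_0^T\big(x^\top Qx+|u|^2\big)\,dt\\[1mm] \text{subject to} & \dot x=f(x,u):=Ax+Bu+\varepsilon g(x),\quad x(0)=x^0,\end{cases}
$$

where $|\cdot|$ is the Euclidean norm and $\varepsilon>0$. We make two assumptions.

**(A1)** The pair $(A,B)$ is stabilizable, $Q$ is symmetric positive definite, and $P$ is symmetric positive semidefinite.

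**(A2)** The function $g$ is $C^3$, and $g'$, $g''$, $g'''$, and $g(x)-g'(x)x$ are bounded.

Let $X$ be the stabilizing solution of $A^\top X+XA-XBB^\top X+Q=0$. Define

$$
\alpha:=\max\operatorname{Re}\operatorname{spec}A,\qquad \gamma:=-\max\operatorname{Re}\operatorname{spec}(A-BB^\top X)>0.
$$

We assume $\alpha>0$ throughout. Fix any $\kappa$ with $0<\kappa<\min\{\alpha,\gamma\}/4$, and put $\alpha_\pm=\alpha\pm\kappa$ and $\gamma_\pm=\gamma\pm\kappa$.

We write $[x]:=\min\{1,|x|\}$ and $D_g(z,y):=g(z)-g(y)-g'(y)(z-y)$. By (A2),

$$
|D_g(z,y)|\le C[z-y]^2\quad\text{for all $y$ and all $z$ in a fixed bounded set.}\tag{1}
$$

## 3. Runge–Kutta discretization and linear estimates

Let $h=T/N$ and $t_k=kh$. We use an $s$-stage scheme $(a_{ii'},b_i)$, explicit or implicit, subject to the following assumption.

**(A3)** $b_i>0$ for all $i$, and $\sum_ib_i=1$.

The letters $C$ and $c$ denote positive constants. They may depend on the problem data, the scheme, $\kappa$, and $\theta$, but not on $T$, $h$, $\varepsilon$, or the iteration index. A constant $C_\varepsilon$ may also depend on $\varepsilon$. *Every statement below assumes* (A1)–(A3), $\varepsilon\le\varepsilon_0$, *and* $h\le h_0$, *where $\varepsilon_0$ and $h_0$ are sufficiently small constants of the same kind as $c$.*

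A *stage function* $F$ has values $F_{ki}$ for $0\le k<N$ and $1\le i\le s$. A *grid function* $x$ also has node values $x_k$ for $0\le k\le N$. The norm $\|\cdot\|$ is the largest Euclidean norm of a value. We put $\bar F_k=\sum_ib_iF_{ki}$ and $\int F=h\sum_k\bar F_k$. A function of $t$ is evaluated at $t_k$ on step $k$.

We use $\partial x=F$ and $\partial^*\lambda=S$ as abbreviations for

$$
x_{k+1}=x_k+h\bar F_k,\qquad x_{ki}=x_k+h\sum_{i'}a_{ii'}F_{ki'},\tag{2}
$$

$$
\lambda_{k+1}=\lambda_k-h\bar S_k,\qquad \lambda_{ki}=\lambda_k-h\sum_{i'}\Big(b_{i'}-\frac{b_{i'}}{b_i}a_{i'i}\Big)S_{ki'},\tag{3}
$$

respectively. This is the symplectic partitioned pair of [10, 12]. Direct substitution gives the summation-by-parts formula (see [17])

$$
\lambda_N\cdot x_N-\lambda_0\cdot x_0=\int(\lambda\cdot F-x\cdot S).\tag{4}
$$

The discretized problem minimizes $\frac12x_N^\top Px_N+\frac12\int(x^\top Qx+|u|^2)$ over stage controls $u$, subject to (5) below. Its optimality conditions are

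$$
\partial x=f(x,u),\qquad x_0=x^0,\tag{5}
$$

$$
\partial^*\lambda=Qx+f_x(x)^\top\lambda,\qquad \lambda_N=Px_N,\qquad u+B^\top\lambda=0.\tag{6}
$$

The next lemma is a discrete form of classical growth and dichotomy estimates [2, 18]. It is proved in Appendix A.

**Lemma 1.** *Let $w\ge0$ be a stage function. The bounds in* (a) *and* (b) *hold at the stages and end nodes of step $k$.*

(a) *If $\partial d=Ad+F$ and $|F|\le C\varepsilon|d|+w$, then*

$$
|d|\le Ce^{\alpha_+t_k}|d_0|+Ch\sum_{l\le k}e^{(\alpha+\kappa/2)(t_k-t_l)}\bar w_l.
$$

(b) *The system*

$$
\partial z=Az-BB^\top\mu+F,\qquad \partial^*\mu=Qz+A^\top\mu+S\tag{7}
$$

*has a unique solution for given $F$, $S$, $z_0$, and $\mu_N-Pz_N$. If $|F|+|S|\le C\varepsilon(|z|+|\mu|)+w$, then*

$$
|z|+|\mu|\le C\big(|z_0|+|\mu_N-Pz_N|\big)+Ch\sum_le^{-(\gamma-\kappa/2)|t_k-t_l|}\bar w_l.
$$

(c) *Suppose that $A$ has no imaginary eigenvalues, and let $\Pi_s,\Pi_u$ be its stable and unstable spectral projections. Then $\partial d=Ad+F$ has a unique solution for given $F$, $\Pi_sd_0$, and $\Pi_ud_N$, and $\|d\|\le C(\|F\|+|\Pi_sd_0|+|\Pi_ud_N|)$.*

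*Remark 1.* Suppose that the boundary data vanish and $w\le We^{\beta t}$. Then (a) gives $|d|\le CWe^{\beta t}$ for $\beta=\alpha_+$, and (b) gives $|z|+|\mu|\le CWe^{\beta t}$ for $0\le\beta\le\gamma_-$.

If (2) or (3) holds only up to residuals of size $\varrho$, the lemma applies with $C\varrho/h$ added to $w$. To see this, move the node residuals, divided by $h$, into the forcing, and shift the stage values by $O(\varrho)$.

By Lemma 1(b), every solution of (5)–(6) satisfies $\|x\|+\|\lambda\|\le C$. Solving (7) with $F=\varepsilon g(x)$ and $S=\varepsilon g'(x)^\top\lambda$ defines a contraction of a sufficiently large fixed ball. Hence (5)–(6) has exactly one solution $(x^*,u^*,\lambda^*)$. It is the global minimizer, since the cost is coercive in $u$.

## 4. IR on long horizons

Let $\ell(x,u)$ and $G(x,u,\lambda)$ be the residuals of (5) and (6), written out as in (2)–(3). From the current iterate $(x,u,\lambda)$, the feasibility phase produces $(y,u)$. It is *exact* if $\ell(y,u)=0$. The optimality phase produces the next iterate $(z,v,\mu)$. It is *exact* if

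$$
\partial(z-y)=f_x(y)(z-y)+B(v-u),\qquad z_0=y_0,\tag{8}
$$

$$
\partial^*\mu=Qz+f_x(z)^\top\lambda+f_x(y)^\top(\mu-\lambda),\qquad \mu_N=Pz_N,\qquad v+B^\top\mu=0.\tag{9}
$$

These are equations (22)–(24) and (31)–(34) of [12].

The exact feasibility phase has a unique solution because $f$ is globally Lipschitz. For bounded $\lambda$, so does (8)–(9), since it is a $C\varepsilon$-Lipschitz perturbation of (7). The Lagrangian is then convex, so this solution is its minimizer on the tangent plane.

Let $\tilde G$ be the residual of (9). The conditions on an inexact iteration are [6, 12]

$$
\|\ell(y,u)\|\le\theta\|\ell(x,u)\|,\tag{10}
$$

$$
\|y-x\|\le K_1\|\ell(x,u)\|,\tag{11}
$$

$$
\|\nabla\ell(y,u)(z-y,v-u)\|\le K_2\|G(y,u,\lambda)\|^2,\qquad \|\tilde G\|\le\eta\|G(y,u,\lambda)\|,\tag{12}
$$

$$
\|z-y\|+\|v-u\|+\|\mu-\lambda\|\le K_3\|G(y,u,\lambda)\|,\tag{13}
$$

where $\theta,\eta\in[0,1)$. As in [6], $G$ is evaluated at the restored point. We denote the iterates by $(x^{(j)},u^{(j)},\lambda^{(j)})$, the restored states by $y^{(j)}$, and the errors by

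$$
E_j:=\|x^{(j)}-x^*\|+\|u^{(j)}-u^*\|+\|\lambda^{(j)}-\lambda^*\|.
$$

**Lemma 2.** *Condition* (10) *implies* (11) *with $K_1=Ch^{-1}e^{\alpha_+T}$.*

*Proof.* The difference $d=y-x$ satisfies $\partial d=Ad+\varepsilon(g(y)-g(x))$ and $d_0=0$ up to residuals of size $2\|\ell(x,u)\|$. Apply Lemma 1(a) and Remark 1. ∎

The first theorem is the argument of [6] with the dependence on $K_1$ made explicit.

**Theorem 1.** *Given $\theta,\eta,K_2,K_3$, there is $c>0$, independent of $T$, such that every sequence satisfying* (10), (12), (13), *and $E_0\le ch^2e^{-2\alpha_+T}$ converges to $(x^*,u^*,\lambda^*)$.*

*Proof.* Here constants may also depend on $\eta,K_2,K_3$. Take $K_1\ge1$ from Lemma 2, and put

$$
\ell_j=K_1\|\ell(x^{(j)},u^{(j)})\|,\qquad G_j=\|G(y^{(j)},u^{(j)},\lambda^{(j)})\|.
$$

Then $\ell_0+G_0\le CK_1E_0$. While the costates stay within distance $1$ of $\lambda^*$, Taylor's formula and (10)–(13) give

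$$
\ell_{j+1}\le\theta\ell_j+CK_1G_j^2,\qquad G_{j+1}\le\eta G_j+CG_j^2+C\ell_{j+1}.
$$

For a large constant $M$, the numbers $m_j=G_j+M\ell_j$ therefore satisfy $m_{j+1}\le(\vartheta+CK_1m_j)m_j$ with $\vartheta<1$. They decay geometrically if $K_1^2E_0$ is small. Iteration $j$ moves the iterate by at most $\ell_j+K_3G_j$. By induction, the costates stay in the required ball and the iterates converge. The limit solves (5)–(6). ∎

Exact phases do much better, because their errors have a definite profile in time.

**Theorem 2.** *Let both phases be exact.*

(a) *If $\alpha<2\gamma$, and $\kappa$ is so small that $\alpha_+\le2\gamma_-$, then for arbitrary $x^{(0)},u^{(0)}$ and $\|\lambda^{(0)}-\lambda^*\|\le1$,*

$$
E_j\le(C\varepsilon)^je^{\alpha_+T}\qquad(j\ge1).
$$

(b) *If $\alpha\ge2\gamma$ and $E_0\le c\,e^{-(4\alpha_+-2\gamma_-)T/3}$, then $E_j\le(C\varepsilon)^{2^j-1}$ for $j\ge1$.*

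*Proof.* A hat denotes the difference from the solution. Suppose $\|\hat\lambda\|\le1$, and put $\sigma=[\hat y]+|\hat\lambda|\le2$. The pair $(\hat z,\hat\mu)$ solves (7) with zero boundary data and

$$
F=\varepsilon\big(g'(y)\hat z-D_g(x^*,y)\big),
$$

$$
S=\varepsilon\big(g'(y)^\top\hat\mu+(g'(z)-g'(x^*))^\top\lambda^*+(g'(z)-g'(y))^\top\hat\lambda\big).
$$

By (1) and (A2),

$$
|F|+|S|\le C\varepsilon(|\hat z|+|\hat\mu|)+C\varepsilon\sigma^2,\qquad\text{and hence}\qquad E_{j+1}\le C\varepsilon\|\sigma\|^2.\tag{14}
$$

In particular, $z$ is bounded and the bound $\|\hat\lambda\|\le1$ persists.

Let $y^+$ be the next restored state and $\sigma^+$ the next value of $\sigma$. Then $d=y^+-z$ satisfies $d_0=0$ and $\partial d=Ad+F^+$, where

$$
F^+=\varepsilon\big(g(y^+)-g(z)+D_g(z,y)\big),\qquad |F^+|\le C\varepsilon|d|+C\varepsilon(\sigma^2+|\hat z|^2).\tag{15}
$$

Moreover, $\sigma^+\le[d]+|\hat z|+|\hat\mu|$.

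(a) Let $\beta=\alpha_+/2$ and suppose $\sigma\le We^{\beta t}$. This holds initially with $W=2$. Since $\sigma^2\le2\sigma$, Remark 1 and (14)–(15) give

$$
|\hat z|+|\hat\mu|\le C\varepsilon We^{\beta t},\qquad |d|\le C\varepsilon W^2e^{2\beta t}.
$$

As $[d]\le|d|^{1/2}$, we obtain $\sigma^+\le C\sqrt\varepsilon\,We^{\beta t}$. Iterate this bound and use (14).

(b) Put $a=e^{-(\alpha_+-2\gamma_-)T/3}$ and

$$
\Gamma(t)=ae^{-\alpha_+(T-t)}+a^2e^{-\gamma_-(T-t)}.
$$

We have $\Gamma^2\le2a^2e^{-2\alpha_+(T-t)}+2a^4e^{-2\gamma_-(T-t)}$. The choice of $a$ then gives both

$$
\Gamma^2\le4a^2e^{-\gamma_-(T-t)}\qquad\text{and}\qquad \Gamma^2\le4ae^{-\alpha_+(T-t)}.
$$

Suppose $\sigma\le W\Gamma$ with $W\le1$. The first bound and (14) give $|\hat z|+|\hat\mu|\le C\varepsilon W^2\Gamma$. The second bound and (15) give $|d|\le C\varepsilon W^2\Gamma$. Thus $\sigma^+\le C\varepsilon W^2\Gamma$. Initially, Lemma 1(a) gives $\sigma\le CE_0e^{\alpha_+t}\le\Gamma$. Iterate and use (14). ∎

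We now change the place where the initial condition is enforced. In the *modified iteration* the control is still frozen, but $y$ solves

$$
\partial y=f(y,u),\qquad \Pi_s(y_0-x^0)=0,\qquad \Pi_u(y_N-x_N)=0.\tag{16}
$$

The optimality phase is (8)–(9) with $z_0=x^0$ in place of $z_0=y_0$. Prescribing unstable components at the final time is the usual dichotomy device for boundary value problems [2]. This iteration need not satisfy (10) or (12).

**Theorem 3.** *If $A$ has no imaginary eigenvalues, the modified iteration satisfies $E_{j+1}\le C\varepsilon E_j^2$ whenever $E_j\le1$.*

*Proof.* By Lemma 1(c) and contraction, (16) has a unique solution, and $\|y-x^*\|\le CE_j$. The derivation of (14) uses only $\partial y=f(y,u)$, $z_0=x^0$, and the remaining equations of (8)–(9). It therefore applies, with $\|\sigma\|\le CE_j$. ∎

*Remark 2.* Newton's method for (5)–(6) obeys the same bound for every $A$. Its error equations are those in the proof of Theorem 2 with $y=x$, apart from an extra term in $S$ of size

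$$
C\varepsilon\min\{|z-x|,|z-x|^2\}\le C\varepsilon(|\hat z|+|\hat x|^2).
$$

The problems of the next section are therefore easy for Newton's method on every horizon.

## 5. An example and lower bounds

Given any $\alpha,\gamma>0$, let $\mathbf 1=(1,1)^\top$ and $\varphi(x)=\sqrt{1+|x|^2}-1$. Consider (P) with

$$
A=\begin{pmatrix}\alpha&0\\0&0\end{pmatrix},\quad B=I,\quad Q=\gamma^2I,\quad P=\gamma I,\quad g=\varphi\mathbf 1,\quad x^0=0.\tag{17}
$$

Assumptions (A1)–(A2) hold. The closed-loop eigenvalues are $-\sqrt{\alpha^2+\gamma^2}$ and $-\gamma$, so $\alpha$ and $\gamma$ have their earlier meaning. The solution is zero. All runs start from

$$
x^{(0)}=0,\qquad \lambda^{(0)}=0,\qquad u^{(0)}=\delta\mathbf 1,\qquad 0<\delta\le\varepsilon,\tag{18}
$$

so that $E_0=\sqrt2\,\delta$. Below, "$T$ large" means $T\ge T_0$, where $T_0$ may depend on $\varepsilon$ but not on $h$. The two components of a vector $d$ are written $d^{\mathrm I}$ and $d^{\mathrm{II}}$.

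The Hessian of $\varphi$ has norm at most $1$, and $|\nabla\varphi(x)|\le[x]$, $|\nabla^2\varphi(x)x|\le[x]$. The remainder $D:=D_\varphi$ satisfies $0\le D(z,y)\le2|z-y|$ and

$$
c[z-y]^2\le D(z,y)\le C[z-y]^2\qquad(|z|\le1).\tag{19}
$$

Indeed, $D(z,y)=\frac12\sqrt{1+|z|^2}\,|n(z)-n(y)|^2$, where $n(x)=(1,x)/\sqrt{1+|x|^2}$. The map $n$ is bi-Lipschitz on $\{|x|\le2\}$. For $|y|\ge2$, the first coordinates of $n(z)$ and $n(y)$ differ by at least $2^{-1/2}-5^{-1/2}$.

We say that $(x,u)$ has *defect* $q$, a scalar stage function, if

$$
x_0=0,\qquad \partial x=f(x,u)-\varepsilon q\mathbf 1.
$$

In that case $\|\ell(x,u)\|=\sqrt2\,\varepsilon h|q|_*$, where

$$
|q|_*:=\max_{k,i}\max\Big\{|\bar q_k|,\ \Big|\sum_{i'}a_{ii'}q_{ki'}\Big|\Big\}.
$$

This is a seminorm, and $c\|q\|\le|q|_*\le C\|q\|$ for $q\ge0$ by (A3). The guess (18) has defect $\delta/\varepsilon$. If $(y,u)$ has defect $r$ and (8) holds, then $(z,v)$ has defect $D(z,y)+r$.

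Equations (8)–(9) are linear in the unknowns except for $f_x(z)^\top\lambda$. A Newton step from an inner iterate with state $z^-$ therefore yields $v=-\mu$ and a solution of (7) with zero boundary data and

$$
\begin{aligned}
F&=\varepsilon\big(\nabla\varphi(y)\cdot z-D(0,y)-r\big)\mathbf 1,\\
S&=\varepsilon(\mathbf 1\cdot\mu)\nabla\varphi(y)+\varepsilon(\mathbf 1\cdot\lambda)\big(\nabla\varphi(z^-)-\nabla\varphi(y)+\nabla^2\varphi(z^-)(z-z^-)\big).
\end{aligned}\tag{20}
$$

The exact phase is the case $z^-=z$.

For $q\ge0$, define the nondecreasing sequence

$$
(Uq)_k:=\varepsilon h\sum_{l<k}e^{\alpha_-(t_k-t_l)}\bar q_l.
$$

Also let $V(d)=2d^{\mathrm I}-|d^{\mathrm{II}}|$. The next lemma shows that a nonnegative defect is amplified without cancellation.

**Lemma 3.** *Let $d_0=0$ and $\partial d=Ad+\varepsilon(p\cdot d+q)\mathbf 1$, with stage functions $|p|\le1$ and $q\ge0$. Then $V(d_k)\ge0$ for all $k$, and*

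$$
V(d_{k+1})\ge e^{\alpha_-h}V(d_k)+\tfrac12\varepsilon h\bar q_k,\tag{21}
$$

$$
|d_{ki}-d_k|+|d_{k+1}-d_k|\le Ch\big(|d_k|+\varepsilon\bar q_k\big),\tag{22}
$$

$$
|d_{ki}|\ge\tfrac1{10}(Uq)_k-Ch\varepsilon\bar q_k.\tag{23}
$$

*Proof.* Inequality (22) follows from (2). It gives

$$
d_{k+1}=(I+hA)d_k+\varepsilon h\bar q_k\mathbf 1+O\big(h(\varepsilon+h)|d_k|+\varepsilon h^2\bar q_k\big).
$$

The function $V$ is Lipschitz and superadditive, $V(\mathbf 1)=1$, and $V((I+hA)d)=V(d)+2\alpha hd^{\mathrm I}$. If $V(d_k)\ge0$, then $|d_k|\le3d_k^{\mathrm I}$, so

$$
V(d_{k+1})\ge V(d_k)+2hd_k^{\mathrm I}\big(\alpha-C(\varepsilon+h)\big)+(1-Ch)\varepsilon h\bar q_k.
$$

Since $2d_k^{\mathrm I}\ge V(d_k)$, this proves (21) by induction. Hence $|d_k|\ge V(d_k)/2\ge(Uq)_k/5$, and (22) yields (23). ∎

### 5.1. Arbitrary inexact restoration

The exponent $2\alpha$ in Theorem 1 cannot be lowered.

**Theorem 4.** *Let $\theta\in(0,1)$, $2\kappa<\nu<2\alpha$, and $\delta=e^{-(2\alpha-\nu)T}$. For problem* (17) *and $T$ large, there is an IR sequence starting from* (18) *that does not converge to the solution. It satisfies* (10)–(13) *with $\eta=K_2=0$, $K_3=C/h$, and $K_1$ as in Lemma 2.*

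*Proof.* We maintain two properties: $\|\lambda\|\le1$, and $(x,u)$ has a defect $q$ with $|q|_*\ge|\delta/\varepsilon|_*$. Both hold initially, and the second excludes convergence to the solution.

Let $y^\pm$ be the states with control $u$ and constant defects $\pm\theta\delta/\varepsilon$. Both satisfy (10). Lemma 3 applies to $y^--y^+$ with forcing $2\theta\delta/\varepsilon$. By (23) on the last step, one of the two states, which we take as $y$, satisfies

$$
Y:=\max_{k,i}[y_{ki}]\ge\min\{1,c\delta e^{\alpha_-T}\}.
$$

Thus $\delta/Y^2\to0$ as $T\to\infty$, uniformly over the iterations.

Perform the exact optimality phase. By (20),

$$
|F|+|S|\le C\varepsilon(|z|+|\mu|)+C(\varepsilon Y+\delta).
$$

Lemma 1(b) gives $\|z\|+\|\mu\|\le Y/2$. At a stage where $Y$ is attained, (19) gives $D(z,y)\ge cY^2$. The seminorm of the new defect is therefore at least $cY^2-C\delta/\varepsilon$, which exceeds $|\delta/\varepsilon|_*$ for $T$ large. Both properties persist.

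Conditions (12) hold by exactness, and (11) holds by Lemma 2. Finally, $(z-y,\mu-\lambda)$ solves (7) with forcing bounded by $C\varepsilon(|z-y|+|\mu-\lambda|)$, up to residuals of size $C\|G(y,u,\lambda)\|$. Remark 1 gives (13) with $K_3=C/h$. ∎

### 5.2. Exact and Newton-based phases

The restoration in Theorem 4 was chosen adversarially. We now consider the implementations used in practice.

A *standard run* is a sequence for problem (17), starting from (18), with the following properties.

- Each phase is either exact or consists of one or more full Newton steps for its equations, started at the current point.
- Condition (10) holds with a fixed $\theta\in[0,1)$.

Nothing is required of $\eta$. The IR algorithm of [12, section 5], with the maximum norm, generates such a run. A run that stops can be continued with exact phases.

Let $q^{(j)}$ and $r^{(j)}$ be the defects of $(x^{(j)},u^{(j)})$ and $(y^{(j)},u^{(j)})$. A feasibility Newton step from $y^-$ to $y$ leaves the defect $D(y,y^-)\ge0$. This sign is the familiar monotonicity of Newton's method for convex equations. Hence

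$$
r^{(j)}\ge0,\qquad q^{(j+1)}=D(x^{(j+1)},y^{(j)})+r^{(j)}\ge0.\tag{24}
$$

**Lemma 4.** *In a standard run, the following statements hold for all $j\ge0$.*

(a) *$\|q^{(j)}\|+\|r^{(j)}\|\le C$ and $E_j\le C\varepsilon$.*

(b) *The correction $d=y^{(j)}-x^{(j)}$ satisfies* (22)–(23) *with $q=q^{(j)}$.*

(c) *If $(Uq^{(j)})_k\ge30$ for some $t_k\le T-2$, then $q^{(j+1)}\ge c$ on all steps from $k$ on, and $E_{j+1}\ge c_0\varepsilon$ for a constant $c_0>0$.*

*Proof.* (a) Let $C_1\ge|1|_*$ be a bound for $|D(z,y)|_*$ when $\|z\|\le1$. Suppose that $|q^{(j)}|_*\le C_1/(1-\theta)$ and $\|\lambda^{(j)}\|\le1$, as is true for $j=0$. By (10), $|r^{(j)}|_*\le\theta C_1/(1-\theta)$. Whatever $z^-$ is, (20) gives

$$
|F|+|S|\le C\varepsilon(|z|+|\mu|)+C\varepsilon\big([y]^2+r+|\lambda|\big).\tag{25}
$$

Hence $E_{j+1}\le C\varepsilon\le1$, and (24) closes the induction.

(b) For an exact phase, Lemma 3 applies directly. Otherwise $d$ is a sum of Newton increments $\Delta$. Each increment satisfies the hypothesis of Lemma 3, with the defect of the preceding inner iterate as forcing. For the first increment this forcing is $q^{(j)}$. Superadditivity of $V$ gives $|d_k|\ge(Uq^{(j)})_k/5$.

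By (21)–(22), each increment satisfies $|\Delta_{ki}|\le C(\Delta_k^{\mathrm I}+\Delta_{k+1}^{\mathrm I})$, and these first components are nonnegative. Summing, we find that every inner iterate lies within $C(|d_k|+|d_{k+1}|)$ of $x^{(j)}$ on step $k$. The last Newton step, taken from $y^-$, gives

$$
\partial d=Ad+\varepsilon\big(\nabla\varphi(y^-)\cdot d-D(x^{(j)},y^-)+q^{(j)}\big)\mathbf 1.
$$

On step $k$, the right-hand side is bounded by $C(|d_k|+|d_{k+1}|+\varepsilon\bar q^{(j)}_k)$. This yields (22), and then (23).

(c) By (a) and (23), $|y^{(j)}|\ge2$ from step $k$ on. There $q^{(j+1)}\ge c$ by (19), and $D(0,y^{(j)})\ge1/2$. The right-hand side of the equation for $z^{\mathrm{II}}$ in (7) is thus at most $CE_{j+1}-\varepsilon/2$. Sum it over a final block of steps of total length between $1$ and $2$ to get $\varepsilon\le CE_{j+1}$. ∎

**Theorem 5.** *For all $\alpha,\gamma>0$, every standard run satisfies*

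$$
E_j\ge c_0\varepsilon\qquad\text{for}\quad 1\le j\le\frac{\alpha_-T-\ln(1/\delta)-C}{\ln(1/\varepsilon)+C}.
$$

*Proof.* Let $\tau_j$ be the first node time at which $Uq^{(j)}\ge30$. Since $q^{(0)}=\delta/\varepsilon$, we have

$$
\tau_0\le\frac{\ln(1/\delta)+C}{\alpha_-}.
$$

If $\tau_j\le T-2$, Lemma 4(c) gives $Uq^{(j+1)}\ge c\varepsilon e^{\alpha_-(t-\tau_j)}$ for $t\ge\tau_j+1$. Hence

$$
\tau_{j+1}\le\tau_j+\frac{\ln(1/\varepsilon)+C}{\alpha_-}.
$$

Both bounds are valid as long as their right-hand sides are at most $T-2$. In the stated range of $j$ we get $\tau_{j-1}\le T-2$, and Lemma 4(c) applies. ∎

**Corollary 1.** *Let $\alpha<2\gamma$, $\nu>0$, and $\delta=\varepsilon$. For small $\varepsilon$ and $h$ and large $T$, the first index $j\ge1$ with $E_j<c_0\varepsilon$ in the exact run for* (17)–(18) *satisfies*

$$
\frac{(\alpha-\nu)T}{\ln(1/\varepsilon)}\le j\le\frac{(\alpha+\nu)T}{\ln(1/\varepsilon)}.
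$$

*Proof.* Combine Theorems 2(a) and 5, with $\kappa$ small. ∎

For the rest of the section, let $\alpha>2\gamma$, let $\kappa$ be so small that $\alpha_->2\gamma_+$, and let $T$ be large.

The idea of the exponential bound is as follows. A restored trajectory that escapes at time $t$ disturbs the next iterate near time $0$ by about $e^{-\gamma t}$. Removing this disturbance in one iteration leaves a defect of about $e^{-2\gamma t}$, which causes a new escape at the earlier time $2\gamma t/\alpha$. The disturbance can therefore be removed only in very small portions.

To measure it, let $(\chi,\psi)$ be the scalar solution of

$$
\partial\chi=-\psi,\qquad \partial^*\psi=\gamma^2\chi,\qquad \psi_N=\gamma\chi_N>0,
$$

computed backward in time. The combinations $p^\pm=\psi\pm\gamma\chi$ satisfy

$$
p^\pm_k=(1\pm\gamma h)p^\pm_{k+1}+O\big(h^2(|p^+_{k+1}|+|p^-_{k+1}|)\big).
$$

Thus $|p^-_k|\le p^+_k/2$ for all $k$, by backward induction. Normalize so that $p_0^+=1$, and put $\omega_k=p_k^+$. Then

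$$
e^{-\gamma_+h}\le\omega_{k+1}/\omega_k\le e^{-\gamma_-h},\qquad c\,\omega_k\le\chi,\psi\le C\omega_k\ \text{ on step }k.\tag{26}
$$

Let $(z,\mu)$ solve (7) with zero boundary data. Apply (4) to $(z^{\mathrm{II}},\psi)$ and to $(\chi,\mu^{\mathrm{II}})$, and subtract. This gives the exact identity

$$
\chi_0\,\mu_0^{\mathrm{II}}=\int\big(\psi F^{\mathrm{II}}+\chi S^{\mathrm{II}}\big).\tag{27}
$$

We also need the elementary bound

$$
\int_{t\ge2}\omega\,[\xi e^{\alpha_-t}]^2\ge c\min\big\{\xi^{\gamma_+/\alpha_-},\ \xi^2e^{(2\alpha_--\gamma_+)T}\big\}\qquad(0\le\xi\le C).\tag{28}
$$

To obtain it, restrict the sum to the interval of length $2$ that starts at the point of $[2,T-2]$ nearest to $\ln(1/\xi)/\alpha_-$.

Let $\int_0^1$ denote the part of $\int$ over the steps with $t_k<1$. Define

$$
I_j=\int\omega\big([y^{(j)}]^2+r^{(j)}\big),\qquad \zeta_j=\int_0^1|x^{(j)}|,\qquad \xi_j=\int_0^1q^{(j)},
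$$

$$
R_0=0,\qquad R_j=\int\omega\big(|x^{(j)}|^2+|\lambda^{(j)}|^2+\varepsilon^2(q^{(j)})^2\big)\quad(j\ge1),\qquad M_j=I_j+R_j.
$$

By (19) and (24),

$$
[y^{(j)}]^2+r^{(j)}\le C\big(q^{(j+1)}+|x^{(j+1)}|^2\big).\tag{29}
$$

For every node $n$,

$$
\int\omega q^{(j)}\le\omega_n\big(\varepsilon^{-1}(Uq^{(j)})_n+C\big).\tag{30}
$$

This holds because $\omega_l\le\omega_ne^{\alpha_-(t_n-t_l)}$ for $l<n$, while the steps $l\ge n$ contribute at most $C\omega_n$ by Lemma 4(a).

**Lemma 5.** *In a standard run, the following inequalities hold for $j\ge0$, and* (e) *for $j\ge1$.*

(a) $R_{j+1}\le C\varepsilon^2M_j$.

(b) $M_j\le C\varepsilon^{-1}(M_{j+1}+\omega_N)$, $\ R_j\le C\varepsilon(M_j+\omega_N)$, *and* $M_j\le2I_j+\omega_N$.

(c) $M_j\le C\varepsilon^{-1}(\zeta_{j+1}+\xi_{j+1})+CR_j$ *and* $\zeta_{j+1}\le Ce^{2\kappa T}M_j$.

(d) $|\zeta_{j+1}-\zeta_j|\le C(\xi_j^{1/2}+\xi_{j+1}^{1/2})$.

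(e) $\varepsilon\xi_j\le C\big(M_j^{\alpha_-/\gamma_+}+M_j^{1/2}e^{-(2\alpha_--\gamma_+)T/2}\big)$.

*Proof.* Write $y,\lambda,r$ for the quantities with index $j$, and $z,\mu$ for $x^{(j+1)},\lambda^{(j+1)}$.

(a) After conjugation by $\omega^{1/2}$, the kernel in Lemma 1(b) is bounded by $e^{-(\gamma_--\gamma_+/2)|t_k-t_l|}$, and $\gamma_->\gamma_+/2$. Young's convolution inequality and (25) give

$$
\int\omega(|z|^2+|\mu|^2)\le C\varepsilon^2M_j.\tag{31}
$$

The same bound holds for the result of every inner Newton step. Finally, $(q^{(j+1)})^2\le Cq^{(j+1)}\le C([y]^2+|z|^2+r)$.

(b) By (23),

$$
\int\omega\,[Uq^{(j)}]^2\le CM_j\qquad(j\ge1).\tag{32}
$$

Let $n$ be the last node with $(Uq^{(j+1)})_n\le1$. If $t_n\ge T-2$, then $\omega_n\le C\omega_N$. Otherwise, (32) gives $\omega_n\le CM_{j+1}$. By (29)–(30),

$$
I_j\le C_2\varepsilon^{-1}(M_{j+1}+\omega_N)
$$

for a constant $C_2$.

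We now argue by induction. If $R_j\le(M_j+\omega_N)/2$, as is true for $j=0$, then

$$
M_j\le2I_j+\omega_N\le(2C_2+1)\varepsilon^{-1}(M_{j+1}+\omega_N).
$$

By (a), $R_{j+1}\le C\varepsilon(M_{j+1}+\omega_N)\le(M_{j+1}+\omega_N)/2$. This proves all three inequalities.

(c) Put

$$
Z=[y](|z|+|\mu|+|\lambda|)+([z^-]+|z|)|\lambda|.
$$

By (20),

$$
\big|F+\varepsilon(D(0,y)+r)\mathbf 1\big|+|S|\le C\varepsilon Z.\tag{33}
$$

Either $z^-=y$, or $z^-$ obeys (31). The Cauchy–Schwarz inequality therefore gives

$$
\int\omega Z\le C\big(\varepsilon M_j+\sqrt{M_jR_j}\big).\tag{34}
$$

The leading term of $F^{\mathrm{II}}$ has one sign. Hence (19), (26), (27), and (33) imply

$$
\varepsilon I_j\le C|\mu_0^{\mathrm{II}}|+C\varepsilon\int\omega Z.
$$

To bound $\mu_0^{\mathrm{II}}$, let $J=\int_0^1(|z|+|F|+|S|)$. On the steps with $t_k<1$, system (7) gives first $\mu^{\mathrm{II}}=\mu_0^{\mathrm{II}}+O(J)$, and then

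$$
z^{\mathrm{II}}_{ki}=-(t_k+O(h))\mu_0^{\mathrm{II}}+O(J).
$$

Summing over these steps yields $|\mu_0^{\mathrm{II}}|\le CJ$. By (29) and (33),

$$
J\le C(\zeta_{j+1}+\xi_{j+1})+C\varepsilon\int\omega Z.
$$

Consequently,

$$
M_j\le C\varepsilon^{-1}(\zeta_{j+1}+\xi_{j+1})+C\big(\varepsilon M_j+\sqrt{M_jR_j}\big)+R_j.
$$

Absorbing the terms in $M_j$ gives the first inequality.

For the second, use Lemma 1(b) with $w=|F|+|S|$. We have $e^{-\gamma_-t}\le e^{2\kappa T}\omega$ by (26), and $\int\omega w\le C\varepsilon M_j$ by (33)–(34).

(d) On the steps with $t_k<1$, inequality (22) and Gronwall's lemma give $|y-x^{(j)}|\le C\varepsilon\xi_j$. In particular $|z-y|\le1$ there, so $|z-y|^2\le Cq^{(j+1)}$ by (19) and (24). Sum these two bounds, using the Cauchy–Schwarz inequality and $\xi_j\le C$.

(e) For $t\ge2$ we have $Uq^{(j)}\ge c\varepsilon\xi_je^{\alpha_-t}$. Combine (28) and (32). ∎

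**Theorem 6.** *Let $\alpha>2\gamma$, $\rho^*=(4\alpha-2\gamma)/3$, $0<\rho<\rho^*$, and $\nu>0$. For small $\varepsilon$ and $h$ and large $T$, every standard run has the following properties.*

(a) *If $\rho<\alpha$ and $e^{-\rho T}\le\delta\le\varepsilon$, then*

$$
E_j\ge c_0\varepsilon\qquad\text{for }1\le j\le e^{(\alpha/2-\gamma-\nu)T}.
$$

(b) *If $\alpha\le\rho<\rho^*$ and $\delta=e^{-\rho T}$, then*

$$
E_j>E_0\qquad\text{for }1\le j\le e^{(3(\rho^*-\rho)/2-\nu)T}.
$$

*Proof.* We take $\kappa$ small in terms of $\alpha,\gamma,\rho,\nu$. Put

$$
\Lambda=e^{-(\gamma-4\kappa)T},\qquad \Lambda_0=\min\{M_0,\Lambda\},\qquad \Theta=\Lambda^{\alpha_-/(2\gamma_+)-1}+\Lambda_0^{-3/4}e^{-(2\alpha_--\gamma_+)T/4}.
$$

By (26), $\omega_N\le e^{-3\kappa T}\Lambda$. By (23), $|y^{(0)}|\ge c\delta e^{\alpha_-t}$ for $t\ge2$. Thus (28) gives

$$
M_0\ge c\min\big\{\delta^{\gamma_+/\alpha_-},\ \delta^2e^{(2\alpha_--\gamma_+)T}\big\}.\tag{35}
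$$

We claim that if $L\ge1$ and $M_{L-1}\le\Lambda$, then

$$
1\le C_\varepsilon\Big(\frac{\zeta_L+\xi_L^{1/2}}{\Lambda_0}+L\Theta\Big).\tag{36}
$$

To prove this, we find $j<L$ and $\Lambda'\in[\Lambda_0,\Lambda]$ such that

$$
M_i\le\Lambda'\quad(j\le i<L),\qquad M_j\ge c\varepsilon\Lambda',\qquad R_j\le C\varepsilon M_j.
$$

There are two cases.

- If $M_i\le\Lambda$ for all $i<L$, let $j$ maximize $M_i$ over $i<L$, and take $\Lambda'=M_j$. The bound on $R_j$ follows from Lemma 5(a), or from $R_0=0$.
- Otherwise, let $j-1$ be the last index below $L$ with $M_{j-1}>\Lambda$, and take $\Lambda'=\Lambda$. Then $j<L$. For $T$ large, Lemma 5(b) gives first $M_j\ge c\varepsilon\Lambda\ge\omega_N$, and then the bound on $R_j$.

The term $CR_j$ in Lemma 5(c) can now be absorbed. Telescoping Lemma 5(d) gives

$$
c\varepsilon\Lambda'\le M_j\le C\varepsilon^{-1}\Big(\zeta_L+\sum_{i=j+1}^L\xi_i^{1/2}\Big).
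$$

By Lemma 5(e), $\xi_i^{1/2}\le C_\varepsilon\Lambda'\Theta$ for $j<i<L$. Division by $\Lambda'$ proves (36).

(a) Since $\rho<\alpha$, (35) gives $\Lambda_0=\Lambda$. Hence $\Theta\le2e^{-(\alpha/2-\gamma-O(\kappa))T}$.

Theorem 5 gives $E_1\ge c_0\varepsilon$. Suppose that $E_{L+1}<c_0\varepsilon$ for some $L\ge1$. By Lemma 4(c), $Uq^{(L)}<30$ for $t\le T-2$. The definition of $U$ and (30) then give

$$
\xi_L\le C_\varepsilon e^{-\alpha_-T},\qquad \int\omega q^{(L)}\le C_\varepsilon\omega_N.
$$

By (29) and Lemma 5(a), (b),

$$
M_{L-1}\le C_\varepsilon\omega_N+C\varepsilon^2M_{L-1}.
$$

Therefore $M_{L-1}\le C_\varepsilon e^{-3\kappa T}\Lambda\le\Lambda$, and Lemma 5(c) gives $\zeta_L\le C_\varepsilon e^{-\kappa T}\Lambda$. Since $\alpha_->2\gamma$, the first term in (36) tends to zero as $T\to\infty$. Thus

$$
L\ge\frac1{2C_\varepsilon\Theta}>e^{(\alpha/2-\gamma-\nu)T}.
$$

(b) Now (35) gives $\Lambda_0\ge ce^{-(\gamma+2(\rho-\alpha)+O(\kappa))T}$. Hence

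$$
\Theta+\delta^{1/2}/\Lambda_0\le Ce^{-(3(\rho^*-\rho)/2-O(\kappa))T}.\tag{37}
$$

Suppose that $E_L\le E_0=\sqrt2\,\delta$ for some $L\ge1$. Sum the defect equation of $x^{(L)}$ over any block of steps of length at most $2$. This shows that the block contributes at most $C\delta/\varepsilon$ to $\int q^{(L)}$. Therefore

$$
\zeta_L+\xi_L+\int\omega q^{(L)}\le C_\varepsilon\delta.
$$

By (29) and Lemma 5(b), $M_{L-1}\le C_\varepsilon\delta+\omega_N\le\Lambda$. Now (36)–(37) give $L>e^{(3(\rho^*-\rho)/2-\nu)T}$ for $T$ large. ∎

*Remark 3.* Theorems 2(b) and 6(b) identify the exponent $\rho^*$ from both sides. For $\rho>\rho^*$, exact IR converges from distance $e^{-\rho T}$ with an r-quadratic bound independent of $T$. For $\alpha\le\rho<\rho^*$, it can need exponentially many iterations just to regain the accuracy of its initial guess. Since $\rho^*>\alpha$, this happens even when the first restored trajectory is exponentially close to the solution on the whole horizon.

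## 6. Conclusion

The exponential factor in the convergence theory of [12] reflects a real limitation of IR on unstable systems, even for arbitrarily weak nonlinearity. For the class studied here, no consistent Runge–Kutta scheme with positive weights avoids it on fine meshes. For exact phases, its worst-case effect is linear in the horizon when $\alpha<2\gamma$ and at least exponential when $\alpha>2\gamma$. For hyperbolic linear parts, it disappears when the initial condition is imposed in the optimality phase.

Some questions remain open. We have no upper bound to match Theorem 6, and we do not know whether those runs converge at all. The global behavior at $\alpha=2\gamma$ is also undecided. The iteration lower bounds concern full steps and do not cover variants with a line search. Finally, the van der Pol problem of [12] has $\alpha=1/2$ and $\gamma=2^{-1/4}$ at the origin, which is below the threshold, but its cubic term violates (A2).

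## Appendix A. Proof of Lemma 1

(a) Choose an inner product in which $\langle Ad,d\rangle\le(\alpha+\kappa/4)\langle d,d\rangle$. In the associated norm, (2) gives $|d_{ki}-d_k|\le Ch(|d_k|+\bar w_k)$, and then

$$
|d_{k+1}|\le\big(1+h(\alpha+\kappa/4)+Ch(\varepsilon+h)\big)|d_k|+Ch\bar w_k.
$$

Iterating this inequality proves (a).

(b) Put $\gamma'=\gamma-\kappa/4$ and $A_c=A-BB^\top X$. Consider first the continuous version of (7), with $\partial=d/dt$ and $\partial^*=-d/dt$. The variable $\pi=\mu-Xz$ makes it triangular:

$$
\dot z=A_cz-BB^\top\pi+F,\qquad -\dot\pi=A_c^\top\pi+S+XF.
$$

For prescribed $z(0)$ and $\pi(T)$, variation of constants gives a Green kernel bounded by $Ce^{-\gamma'|t-t'|}$. The boundary data contribute at most

$$
Ce^{-\gamma't}|z(0)|+Ce^{-\gamma'(T-t)}|\pi(T)|.
$$

Prescribing $\mu(T)-Pz(T)$ instead gives a linear equation for $\pi(T)$ with matrix

$$
I+(P-X)W_T,\qquad W_T=\int_0^Te^{A_ct}BB^\top e^{A_c^\top t}\,dt.
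$$

This matrix is invertible for every $T\in[0,\infty]$. Indeed, after a time shift, a null vector gives a homogeneous solution on $[-T,0]$ with $\mu(0)=Pz(0)$. This solution has $z(-T)=0$, or decays at $-\infty$ if $T=\infty$. Integrating

$$
\frac d{dt}(\mu\cdot z)=-z^\top Qz-|B^\top\mu|^2
$$

gives $z\equiv0$. The null vector equals $(P-X)z(0)$, so it vanishes. By continuity on $[0,\infty]$, the inverse is bounded uniformly in $T$. The kernel bound $Ce^{-\gamma'|t-t'|}$ therefore holds for the required boundary conditions.

Now take a discrete solution. Let $n_k$ be the maximum of $|z|+|\mu|$ over the stages and end nodes of step $k$, and put $n_*=|z_0|+|\mu_N-Pz_N|$. By (2)–(3), the piecewise linear interpolant of the node values is within $Ch(n_k+\bar w_k)$ of the stage values on step $k$. It solves the continuous problem with forcing bounded there by $C(\bar w_k+(\varepsilon+h)n_k)$. Hence

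$$
n_k\le Cn_*+Ch\sum_le^{-\gamma'|t_k-t_l|}\big(\bar w_l+(\varepsilon+h)n_l\big).\tag{38}
$$

If all data vanish, (38) gives $n_k=0$. The square linear system (7) is therefore uniquely solvable. Otherwise, put

$$
m_k=n_*+h\sum_le^{-(\gamma-\kappa/2)|t_k-t_l|}\bar w_l>0.
$$

Then $h\sum_le^{-\gamma'|t_k-t_l|}m_l\le Cm_k$. By (38), the number $\Omega=\max_kn_k/m_k$ satisfies $\Omega\le C+C(\varepsilon+h)\Omega$. Thus $\Omega\le C$.

(c) In the continuous problem, integrate the stable part forward and the unstable part backward. The Green kernel decays exponentially, uniformly in $T$. The interpolation argument in (b) transfers the bound and unique solvability to the discrete problem. ∎
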